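# Optimal moment growth and a generic stabilization threshold for linear stochastic difference equations driven by long-memory fractional noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled linear stochastic difference equations with constant coefficients and multiplicative fractional noise of Hurst parameter $H>1/2$ are studied on an infinite horizon. To each system we attach a rational number $\kappa\in[0,1]$, which gives the critical factorial discount of its linear quadratic problem. For scalar noise, $d$ states, $k$ controls and generic coefficients, we prove that $\kappa=(1-2k/d)^+$. For such systems with $d\ge3$, a threshold follows. If $2k\ge d$, any given moment can be stabilized once the noise is weak enough. If $2k<d$, every moment of positive order grows superexponentially, for every adapted control, every nonzero initial state and every nonzero noise intensity. An investment problem with execution delay serves as an application.

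**Keywords:** Infinite horizon, fractional noises, stabilization, linear quadratic control

## 1 Introduction

The stabilization of linear systems with multiplicative white noise goes back to Wonham [1] and to Willems and Willems [2]. In discrete time, Athans et al. [3] showed that the infinite horizon problem ceases to have a solution above a threshold of uncertainty. Zhang et al. [4] treated input delays, and Jia et al. [5] studied the best stabilizing rate. In this theory a sufficiently strong exponential discount always gives a finite cost, and a stabilizable system remains stabilizable under weak noise.

Much less is known for correlated noises. Li et al. [6] considered finite horizon problems with one-step correlation. For fractional noises in continuous time, see Hu and Zhou [7] and Han et al. [8]. In discrete time, Han and Li [9] proved a maximum principle, later extended to recursive games [10] and mean-field systems [11]. Building on Ji and Zhang [12], Han and Li [13] also treated stochastic difference equations (SΔEs, in short) with fractional noises on an infinite horizon. Since exponential moment bounds were not available, they used the discount $e^{-\lambda n^\gamma}$ with $\gamma>1$.

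However, that discount is designed to absorb the growth of the state under all admissible controls. It does not tell us what a good control can achieve. A controller can predict a long-memory noise and act on the prediction, so one may hope to recover the ordinary discount, or even stability. We study this question for the state equation

$$
X_{n+1}=AX_n+Bu_n+\sigma\sum_{j=1}^m\xi_n^j\,(C_jX_n+D_ju_n),\qquad X_0=x, \tag{1.1}
$$

where $X_n\in\mathbb R^d$, $u_n\in\mathbb R^k$, $\sigma>0$, and $\xi$ is an $m$-dimensional fractional noise with $H>1/2$. When $m=1$ we write $C,D$ for $C_1,D_1$. The cost functional is

$$
J(u)=\sum_{n=0}^{\infty}e^{-\lambda n}(n!)^{-\beta}\,\mathbb E\big(|X_n|^2+|u_n|^2\big),\qquad \lambda\in\mathbb R,\ \beta\ge0. \tag{1.2}
$$

Let $\rho(\theta)$ be the best mean-square growth rate of (1.1) when $\xi$ is replaced by a standard white noise with its mean shifted to $\theta$. Then $1+\sup_{|\theta|\le R}\rho(\theta)$ has order $R^{2\kappa}$ for a rational $\kappa\in[0,1]$. We prove that the critical value of $\beta$ is $(2H-1)\kappa$.

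For $m=1$ we obtain more. Some exponential discount gives a finite value for all $x$ if and only if $\kappa=0$. If $\kappa>0$, then for every $p>0$ and all $x$ outside a proper subspace,

$$
\inf_u\mathbb E|X_N|^p=(N!)^{p(H-1/2)\kappa}\,e^{O(N)},
$$

where the infimum is over all adapted controls. Our main result, Theorem 11, evaluates $\kappa$ for coefficients outside a proper algebraic set:

$$
\kappa=\Big(1-\frac{2k}{d}\Big)^+\qquad(m=1). \tag{1.3}
$$

It also shows that **a generic system with scalar noise and $d\ge3$ is mean-square stabilizable under weak noise if and only if it has at least half as many controls as states.** For $H\le1/2$, one control is generically enough.

The proofs have to overcome three difficulties.

- **The lower bound must hold for all adapted controls.** Long memory lets the noise stay near the level $N^{H-1/2}$ for $N$ steps with probability at least $e^{-O(N)}$. On that event it still has an unpredictable part of order one. This reduces the problem to a white noise problem with a very large mean.

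- **The controller does not know that level in advance.** We schedule the gain on past values of the noise. The Lyapunov functions of the white noise problems may be very badly conditioned, so a change of gain could destroy the estimate. We construct Lyapunov functions that change by a bounded factor when $\theta$ changes by a bounded amount.

- **The Riccati equation behind $\rho$ has no explicit solution.** We solve it up to constants using a flag of subspaces generated by the rotation $i\mapsto i+k \pmod d$. This is the source of the ratio $k/d$ in (1.3).

Section 2 determines the optimal growth and the critical discount. Section 3 treats weak noise and proves the threshold. Section 4 applies the results to an investment problem.

## 2 Infinite horizon linear SΔEs

Let $B^H$ be an $m$-dimensional fractional Brownian motion with independent components, and let $\xi_n=B^H(n+1)-B^H(n)$ for $n\ge0$. Put $\xi_{-1}=0$ and $\Delta_n=\xi_n-\xi_{n-1}$. Let $\mathcal F_n=\mathcal F_0\vee\sigma(\xi_0,\dots,\xi_{n-1})$, where $\mathcal F_0$ is independent of the noise. A *control* is any $(\mathcal F_n)$-adapted process with values in $\mathbb R^k$. We write $Z_n=(X_n,u_n)$. The standing assumption is:

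**(H2.1)** $H\in(1/2,1)$, $\sigma>0$, the coefficients of (1.1) are constant real matrices, and $x$ is deterministic.

Set $h=H-\frac12$ and $\langle\theta\rangle=1+|\theta|$. The letters $c,L$ denote positive constants that may change between occurrences, and $\asymp$ denotes two-sided comparison up to such constants.

Each component of $\xi$ has variance one and a spectral density $f$ satisfying

$$
f(\omega)\asymp|\omega|^{-2h},\qquad 0<|\omega|\le\pi; \tag{2.1}
$$

see [14, Section 7.2]. We need three consequences of (2.1).

**Lemma 1.** *Let $N\ge1$.*

*(a) For $\lambda\ge0$, $\ \mathbb E\exp\big(\lambda\sum_{n<N}|\Delta_n|\big)\le e^{L(\lambda+\lambda^2)N}$.*

*(b) For $q\ge0$, $\ \mathbb E\prod_{n<N}\langle\xi_n\rangle^q\le L_q^N(N!)^{qh}$.*

*(c) If $\theta\in\mathbb R^m$ and $|\theta|\le N^h$, the density of $(\xi_0,\dots,\xi_{N-1})$ is at least $e^{-LN}$ on $(\theta+[-1,1]^m)^N$.*

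*Proof.* Let $(\zeta_n)_{n<N}$ be a centered Gaussian vector in $\mathbb R^{mN}$ with covariance at most $v^2I$. Then $\sum|\zeta_n|$ is a $v\sqrt N$-Lipschitz function of a standard Gaussian vector, with mean at most $Nv\sqrt m$. Gaussian concentration [15, Theorem 5.5] gives

$$
\mathbb E\exp\Big(\lambda\sum_{n<N}|\zeta_n|\Big)\le\exp\big(N\lambda v\sqrt m+N\lambda^2v^2/2\big). \tag{2.2}
$$

The spectral density $|1-e^{i\omega}|^2f(\omega)$ of $(\Delta_n)_{n\ge1}$ is bounded. Hence the covariance of $(\Delta_n)_{0\le n<N}$ is bounded uniformly in $N$, and (a) follows.

Let $\Gamma$ be the covariance matrix of $(\xi^1_n)_{0\le n<N}$, and put $\hat a(\omega)=\sum_{n<N}a_ne^{in\omega}$ for $a\in\mathbb R^N$. Then $a^\top\Gamma a=\frac1{2\pi}\int|\hat a|^2f$. Splitting the integral at $|\omega|=1/N$ and using $|\hat a|^2\le N|a|^2$ on the inner part, we obtain
$$cI\le\Gamma\le LN^{2h}I.$$
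Now $\langle\xi_n\rangle\le N^h\exp(|\xi_n|/N^h)$. So (2.2) and $N^N\le e^NN!$ give (b).

For (c), Parseval's identity and the Cauchy–Schwarz inequality give the classical estimate

$$
\mathbf 1^\top\Gamma^{-1}\mathbf 1=\sup_{a\neq0}\frac{(\mathbf 1^\top a)^2}{a^\top\Gamma a}\le L\int_{-\pi}^{\pi}\min(N,|\omega|^{-1})^2|\omega|^{2h}\,d\omega\le LN^{1-2h}.
$$

Thus $y^\top\Gamma^{-1}y\le LN$ for $y\in\theta_j\mathbf 1+[-1,1]^N$. Also $\det\Gamma\le1$ by Hadamard's inequality. Multiplying the densities of the $m$ components proves (c). ∎

We now introduce the white noise problems. Write $z=(x,u)$ and

$$
F=[A\ \ B],\qquad G_j=[C_j\ \ D_j],\qquad M(\theta)=F+\sigma\sum_j\theta_jG_j,
$$

so that $X_{n+1}=M(\xi_n)Z_n$. When $m=1$ we write $G=G_1$. A *form* is a nonnegative quadratic form, identified with its symmetric matrix. For a form $P$ on $\mathbb R^d$, define

$$
S_\theta P(z)=P(M(\theta)z)+\sigma^2\sum_jP(G_jz),\qquad T_\theta P(x)=\min_uS_\theta P(x,u).
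$$

The Riccati map $T_\theta$ takes forms to forms, and it is monotone and positively homogeneous. The triangle inequality gives

$$
P(M(\theta')z)\le S_{\theta'}P(z)\le\langle\theta-\theta'\rangle^2S_\theta P(z). \tag{2.3}
$$

We always take the minimizer $u$ orthogonal to $\ker B\cap\bigcap_j\ker D_j$. For $P>0$ it is then unique and linear in $x$, with a matrix that is rational and continuous in $(\theta,P)$. Any $u$ orthogonal to that kernel satisfies $|u|\le L(|Bu|+\sum_j|D_ju|)$, and hence

$$
|z|^2\le L\langle\theta\rangle^2\big(|x|^2+S_\theta I(z)\big). \tag{2.4}
$$

Define

$$
\rho(\theta)=\inf\{r>0:\ T_\theta P\le rP\text{ for some }P>0\}.
$$

We use the following standard facts of real algebraic geometry [16, 17].

- **(S1)** Sets and maps defined from semialgebraic data by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
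- **(S2)** As $R\to\infty$, a semialgebraic function of $R$ is either eventually zero or asymptotic to $aR^e$ with $a\ne0$ and $e\in\mathbb Q$. In particular, a locally bounded semialgebraic function on $\mathbb R^m$ has polynomial growth.
- **(S3)** The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.

Since $\rho(\theta)\le L\langle\theta\rangle^2$, there is a unique $\kappa\in\mathbb Q\cap[0,1]$ such that

$$
1+\sup_{|\theta|\le R}\rho(\theta)\asymp(1+R)^{2\kappa},\qquad R\ge0. \tag{2.5}
$$

This number does not involve $H$. It does not depend on $\sigma$ either, because $S_\theta$ at intensity $\sigma$ is comparable to $S_{\sigma\theta}$ at intensity one.

The next lemma collects facts about $T_\theta$. Part (a) is a Krein–Rutman argument; a related regularization is used in [5].

**Lemma 2.** *(a) There is a form $Q$ with $\operatorname{tr}Q=1$ and $T_\theta Q\ge\rho(\theta)Q$. Conversely, if a nonzero form $Q$ satisfies $T_\theta Q\ge rQ$, then $r\le\rho(\theta)$.*

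*(b) For $r>\rho(\theta)$, the forms*

$$
P_0=I,\qquad P_{j+1}=I+r^{-1}T_\theta P_j \tag{2.6}
$$

*increase to a form $W(\theta,r)$, which is the least solution of $W\ge I+r^{-1}T_\theta W$. The map $W$ is semialgebraic and locally bounded on $\{r>\rho(\theta)\}$.*

*Proof.* (a) Let $\varepsilon>0$ and $\delta=\varepsilon/(\operatorname{tr}T_\theta I+d\varepsilon)$. The continuous map
$$P\mapsto\frac{T_\theta P+\varepsilon I}{\operatorname{tr}(T_\theta P+\varepsilon I)}$$
preserves the compact convex set $\{\operatorname{tr}P=1,\ P\ge\delta I\}$. Brouwer's theorem gives $T_\theta P_\varepsilon+\varepsilon I=r_\varepsilon P_\varepsilon$, and $r_\varepsilon\ge\rho(\theta)$ by the definition of $\rho$. Thus $S_\theta P_\varepsilon(z)\ge\rho(\theta)P_\varepsilon(x)-\varepsilon|x|^2$ for all $z$. Any limit point as $\varepsilon\to0$ is the required $Q$.

For the converse, suppose $T_\theta P\le r'P$ with $P>0$. Let $a>0$ be minimal with $Q\le aP$. Then $rQ\le T_\theta Q\le ar'P$, so $r\le r'$.

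(b) The sequence $P_j$ increases and lies below every solution of the inequality. Choose $P>0$ with $T_\theta P\le r'P$ for some $r'<r$. By (2.3), one large multiple of $P$ solves the inequality for all parameters near $(\theta,r)$. This gives convergence and local boundedness. The limit is itself a solution by continuity. Being the least solution, it is semialgebraic by (S1). ∎

The next two propositions transfer inequalities for $T_\theta$ to equation (1.1).

**Proposition 3.** *Let $p>0$. Suppose that $|\theta|\le N^h$, $r\ge0$, $0\le Q\le I$ and $T_\theta Q\ge rQ$. Then every control satisfies*

$$
\mathbb E|X_N|^p\ge c^Nr^{pN/2}Q(x)^{p/2},
$$

*where $c>0$ depends only on $H,m,p$.*

*Proof.* By compactness and homogeneity, there is $c_0=c_0(m,p)>0$ such that

$$
\int_{[-1,1]^m}\Big|v_0+\sum_{j=1}^m\zeta_jv_j\Big|^p\,d\zeta\ge c_0\Big(\sum_{j=0}^m|v_j|^2\Big)^{p/2}
$$

for all Euclidean vectors $v_0,\dots,v_m$. Consequently, for every $z=(x,u)$,

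$$
\int_{\theta+[-1,1]^m}Q(M(y)z)^{p/2}\,dy\ge c_0\,\big(S_\theta Q(z)\big)^{p/2}\ge c_0\,r^{p/2}Q(x)^{p/2}. \tag{2.7}
$$

After conditioning on $\mathcal F_0$, each $Z_n$ is a Borel function of $\xi_0,\dots,\xi_{n-1}$. By Lemma 1(c), $\mathbb E|X_N|^p$ is at least $e^{-LN}$ times the Lebesgue integral of $Q(X_N)^{p/2}$ over $(\theta+[-1,1]^m)^N$. Apply (2.7) successively, starting with the last variable. ∎

Borrowing Hörmander's notion of a temperate weight, we call a Borel family of positive definite forms $P_\theta$ *temperate* if, for some $a,b\ge0$,

$$
P_{\theta'}\le a\langle\theta-\theta'\rangle^bP_\theta\qquad\text{for all }\theta,\theta'.
$$

**Proposition 4.** *Let $P_\theta$ be temperate, with $T_\theta P_\theta\le L\langle\theta\rangle^{2s}P_\theta$ for some $s\ge0$. Let $K(\theta)x$ be the minimizer in $T_\theta P_\theta(x)$. Then, for each $p>0$, the control $u_n=K(\xi_{n-1})X_n$ satisfies*

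$$
\mathbb E|Z_N|^p\le L_p^{N+1}(N!)^{phs}|x|^p\qquad\text{for all }x\text{ and }N. \tag{2.8}
$$

*Proof.* Put $Y_n=P_{\xi_{n-1}}(X_n)$. Temperateness and (2.3) give

$$
Y_{n+1}\le a\langle\Delta_n\rangle^{b+2}S_{\xi_{n-1}}P_{\xi_{n-1}}(Z_n)\le L\langle\Delta_n\rangle^{b+2}\langle\xi_{n-1}\rangle^{2s}Y_n.
$$

Temperateness also gives $I\le L\langle\theta\rangle^bP_\theta$. So (2.4) yields $|Z_N|^2\le L\langle\xi_{N-1}\rangle^{b+2+2s}Y_N$. Since $|\xi_{N-1}|\le\sum_{n<N}|\Delta_n|$, we obtain

$$
|Z_N|\le L^{N+1}|x|\exp\Big(L\sum_{n<N}|\Delta_n|\Big)\prod_{n<N}\langle\xi_n\rangle^s.
$$

Now apply the Cauchy–Schwarz inequality and Lemma 1(a), (b). ∎

One more observation is needed when $m=1$. For a locally bounded semialgebraic family $P_\theta\ge I$, let $e(P)$ be the exponent of $\det P_R\cdot\det P_{-R}$ given by (S2). For two such families,

$$
P\le P'\ \text{ and }\ e(P)=e(P')\quad\Longrightarrow\quad P'\le LP\ \text{ on }\mathbb R. \tag{2.9}
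$$

Indeed, the eigenvalues of $P_\theta^{-1}P'_\theta$ are at least one, and their product is bounded.

**Theorem 5.** *Assume (H2.1), and let $p>0$.*

*(i) If $\kappa>0$, there are a proper subspace $\mathcal N\subset\mathbb R^d$ and $c>0$ such that, for $x\notin\mathcal N$ and $N\ge N_0(x)$, every control satisfies*

$$
\mathbb E|X_N|^p\ge c^N(N!)^{ph\kappa}. \tag{2.10}
$$

*(ii) For each $s>\kappa$, some feedback $u_n=K(\xi_{n-1})X_n$ satisfies (2.8).*

*(iii) If $m=1$, then (ii) also holds for $s=\kappa$.*

*Proof.* **(i)** By (2.5) and Lemma 2(a), for large $R$ there are $\theta(R)$ and a form $Q_R$ with

$$
|\theta(R)|\le R,\qquad \operatorname{tr}Q_R=1,\qquad T_{\theta(R)}Q_R\ge cR^{2\kappa}Q_R.
$$

Choose them semialgebraically. By (S2), $Q_R$ converges to a form $Q_\infty$ of trace one. Take $\mathcal N=\ker Q_\infty$, and apply Proposition 3 with $R=N^h$, using $N^N\ge N!$.

**(ii)** Choose $L_0$ so that $r(\theta)=L_0\langle\theta\rangle^{2\kappa}>\rho(\theta)$ for all $\theta$. Let $P_j=P_j(\theta)$ be given by (2.6) with $r=r(\theta)$. By (2.3), the inequality $\langle\theta\rangle\le\langle\theta'\rangle\langle\theta-\theta'\rangle$ and induction, each $P_j$ is temperate. By Lemma 2(b) and (S2), there are $L_1\ge1$ and $b\ge0$ with

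$$
I\le P_j\le P_{j+1}\le L_1\langle\theta\rangle^bI,\qquad T_\theta P_j\le r(\theta)P_{j+1}\qquad\text{for all }j. \tag{2.11}
$$

Fix an integer $\nu\ge1$. Put $\alpha=(L_1\langle\theta\rangle^b)^{1/\nu}$ and $R_j=\alpha^{-j}P_j$. Then $T_\theta R_j\le\alpha rR_{j+1}$ and $R_\nu\le R_0$. Consider the parallel sum

$$
P(x)=\min\Big\{\sum_{j=0}^{\nu-1}R_j(x_j):\ \sum_{j=0}^{\nu-1}x_j=x\Big\}.
$$

It is positive definite and temperate. Take an optimal decomposition of $x$, and let $z_j=(x_j,u_j)$ attain $T_\theta R_{j-1}(x_j)$, with indices modulo $\nu$. Then

$$
T_\theta P(x)\le S_\theta P\Big(\sum_jz_j\Big)\le\sum_jS_\theta R_{j-1}(z_j)\le\alpha rP(x).
$$

So Proposition 4 applies with exponent $\kappa+b/(2\nu)$, which is less than $s$ for large $\nu$.

**(iii)** Choose an integer $q\ge1$ with $2\kappa q\in\mathbb Z$. On each half-line, the entries of $P_j$ are rational functions of $\langle\theta\rangle^{1/q}$. Hence $e(P_j)\in q^{-1}\mathbb Z$. By (2.11) this sequence is nondecreasing and bounded, so $e(P_j)=e(P_{j+1})$ for some $j$. Then (2.9) gives

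$$
T_\theta P_j\le r(\theta)P_{j+1}\le L\langle\theta\rangle^{2\kappa}P_j, \tag{2.12}
$$

and Proposition 4 applies with $s=\kappa$. ∎

Call problem (1.1)–(1.2) *solvable* if, for every $x$, some control has finite cost.

**Corollary 6.** *Assume (H2.1).*

*(i) If $\beta>(2H-1)\kappa$, the problem is solvable for every $\lambda$.*

*(ii) If $0\le\beta<(2H-1)\kappa$, it is solvable for no $\lambda$.*

*(iii) If $m=1$ and $\beta=(2H-1)\kappa$, it is solvable for all large $\lambda$.*

*In particular, for $m=1$, some exponential discount makes the problem solvable if and only if $\rho$ is bounded. A solvable problem has a unique optimal control for each $x$.*

*Proof.* Statements (i)–(iii) follow from Theorem 5 with $p=2$. The cost $J$ is a squared Hilbert norm on adapted processes $Z$. Those satisfying (1.1) form a closed affine subspace, because convergence in this norm implies convergence in probability of each $Z_n$. If the subspace is nonempty, it has a unique element of least norm. ∎

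For scalar noise only finitely many exponents can occur. The proof uses the maximal cycle mean of max-plus algebra [18].

**Proposition 7.** *For $m=1$ and fixed $d$, the possible values of $\kappa$ are exactly the fractions $j/l$ with $1\le l\le d$ and $0\le j\le l$.*

*Proof.* Call a family of forms *split* if, for large $|\theta|$, it is comparable to a finite sum $\sum_a|\theta|^{2w_a}\ell_a^2$. Here $w_a\in\mathbb R$, and the $\ell_a$ are linear functions with coefficients in the field $\mathbb R(\theta)$.

Suppose that a coordinate $y$ has coefficient $b_a$ in $\ell_a$, with not all $b_a$ zero. Choose a pivot $a_0$ maximizing $w_a+\deg b_a$. For $a\ne a_0$, replace $\ell_a$ by $\ell_a-(b_a/b_{a_0})\ell_{a_0}$. The new sum is comparable to the old one, since $|\theta|^{w_a}|b_a/b_{a_0}|\le L|\theta|^{w_{a_0}}$. Now $y$ occurs only in the pivot. We set the pivot aside and continue with another coordinate.

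If $P$ is split, apply this elimination to the control coordinates in $S_\theta P$. Back substitution gives a rational feedback $u=K(\theta)x$ that annihilates all pivots. Hence $T_\theta P$ is split, and $S_\theta P(x,Kx)\asymp T_\theta P(x)$. By induction, the form $P_j$ in (2.12) is split.

Applying elimination to the state coordinates of this positive definite form gives a rational change of coordinates in which
$$P_j\asymp\sum_{i=1}^d|\theta|^{2w_i}y_i^2.$$
Take the rational feedback $K$ for $P_j$. In the new coordinates, consider the two maps $x\mapsto M(\theta)(x,Kx)$ and $x\mapsto G(x,Kx)$. Let $n_{il}\in\mathbb Z\cup\{-\infty\}$ be the larger of the degrees of their $(i,l)$ entries. By (2.12),

$$
n_{il}\le\kappa+w_l-w_i.
$$

Give the arc $l\to i$ the weight $n_{il}$. Let $\mu$ be the maximum of zero and the mean weights of the simple cycles. Summing along a cycle shows that $\mu\le\kappa$.

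Let $w_l'$ be the largest total weight of a path starting at $l$, the empty path included, after $\mu$ is subtracted from every arc. This is finite, and $n_{il}\le\mu+w'_l-w'_i$. The form $\sum_i|\theta|^{2w_i'}y_i^2$ therefore gives $\rho(\theta)\le L|\theta|^{2\mu}$ for large $|\theta|$. So $\kappa=\mu$, which has denominator at most $d$.

Conversely, take $B=D=0$ and a cyclic permutation matrix of size $l$. Put $j$ of its nonzero entries into $C$ and the others into $A$, and pad with zeros. On diagonal forms in the first $l$ coordinates, $T_\theta$ is a weighted cyclic permutation. This gives $\rho(\theta)=(\sigma^2(1+\theta^2))^{j/l}$, so $\kappa=j/l$. ∎

## 3 A stabilization threshold

We first let the noise intensity tend to zero, with $m=1$. Write $\rho_\sigma$ to show the dependence on $\sigma$, and set

$$
\rho_*=\inf_{\sigma>0}\ \sup_{\theta\in\mathbb R}\rho_\sigma(\theta)\in[0,\infty].
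$$

Let $\Lambda(\sigma)$ be the infimum of those $r>0$ for which every $x$ admits a control with $\mathbb E|Z_N|^2=O(r^N)$. Thus $\Lambda(\sigma)<1$ means exponential mean-square stabilizability. The controller in the next proof uses hysteresis switching, a device from adaptive control [19].

**Theorem 8.** *Assume (H2.1) and $m=1$. There is $c_H>0$, depending only on $H$, such that*

$$
\Lambda(\sigma)\ge c_H\,\rho_*\ \text{ for all }\sigma>0,\qquad \limsup_{\sigma\to0}\Lambda(\sigma)\le\rho_*.
$$

*More precisely, let $r_1>\rho_*$ and $p>0$. For all small $\sigma$, a linear feedback with gain depending on the past noise gives $\mathbb E|Z_N|^p\le Lr_1^{pN/2}|x|^p$ for all $x$ and $N$.*

*Proof.* **Lower bound.** Fix $\theta$, take $Q$ from Lemma 2(a), and choose $x$ with $Q(x)>0$. Proposition 3 applies for all large $N$ and gives $\Lambda(\sigma)\ge c_H\rho_\sigma(\theta)$. Take the supremum over $\theta$.

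**Upper bound.** Choose $\sigma_1$ with $r_0:=\sup_\theta\rho_{\sigma_1}(\theta)<r_1$. In the rest of this proof, $M$, $T$ and $W$ refer to the intensity $\sigma_1$.

For $r\in(r_0,r_1)$, put $\phi(R,r)=\det W(R,r)\det W(-R,r)$. By (S3) there is a nontrivial polynomial relation $\sum c_{ij}(r)R^i\phi^j=0$. For all but finitely many $r$, two of its nonzero terms must have the same order as $R\to\infty$. So $e(W(\cdot,r))$ takes only finitely many values.

Choose $r<r'$ in $(r_0,r_1)$ with the same value, and put $W_\theta=W(\theta,r)$. Since $W$ decreases in $r$, (2.9) gives $W_\theta\le aW(\theta,r')$ for some $a\ge1$. Define $\delta>0$ by $(1+\delta)^2=r'/r$. If $|\theta-\theta'|\le\delta$, then (2.3) gives $T_{\theta'}/r'\le T_\theta/r$, so that $W(\theta',r')\le W_\theta$. Therefore

$$
W_{\theta'}\le aW_\theta\quad\text{for }|\theta-\theta'|\le\delta,\qquad T_\theta W_\theta\le rW_\theta. \tag{3.1}
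$$

Put $\vartheta_n=(\sigma/\sigma_1)\xi_n$, so that $X_{n+1}=M(\vartheta_n)Z_n$. Define an adapted sequence by $\hat\theta_0=0$ and

$$
\hat\theta_{n+1}=\begin{cases}\hat\theta_n,&|\vartheta_n-\hat\theta_n|\le\delta,\\ \vartheta_n,&\text{otherwise}.\end{cases}
$$

Let $u_n$ be the minimizer in $T_{\hat\theta_n}W_{\hat\theta_n}(X_n)$. Since $|\vartheta_{n-1}-\hat\theta_n|\le\delta$, (2.3) gives

$$
W_{\hat\theta_n}(X_{n+1})\le r'e^{2|\vartheta_n-\vartheta_{n-1}|}\,W_{\hat\theta_n}(X_n).
$$

By (3.1), a jump of $\hat\theta$ of size $l>\delta$ increases the form by a factor of at most $a^{2l/\delta}$. The successive values of $\hat\theta$ form a subsequence of $\vartheta_{-1},\vartheta_0,\dots$. Hence the total size of its jumps up to time $N$ is at most $(\sigma/\sigma_1)\sum_{n<N}|\Delta_n|$, and so is $|\hat\theta_N|$. Together with (2.4) and $W_\theta\ge I$, this yields

$$
|Z_N|^2\le L\,(r')^N\exp\Big(L\sigma\sum_{n<N}|\Delta_n|\Big)|x|^2,
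$$

with $L$ independent of $\sigma$. As $r'<r_1$, Lemma 1(a) completes the proof. ∎

Next we give explicit conditions for $\rho_*=0$:

**(H3.1)** $\operatorname{rank}[D\ \ CD]=d$.

**(H3.2)** The pair $(A+\tau C,\,B+\tau D)$ is controllable for every $\tau\in\mathbb R$.

**Lemma 9.** *Let $m=1$. Under (H3.1), $\kappa=0$. Under (H3.1) and (H3.2), $\rho_*=0$.*

*Proof.* Put $\tau=\sigma\theta$, $C'=C+A/\tau$ and $D'=D+B/\tau$. For large $|\tau|$, we use only controls in a fixed complement of $\ker D$. There is then a $\tau_0$ such that, for $|\tau|\ge\tau_0$, the map $D'$ has a uniformly bounded left inverse and $[D'\ \ C'D']$ has a uniformly bounded right inverse.

Let $V=\{x:C'x\in\operatorname{im}D'\}$. On $V$, define $K$ by $C'x+D'Kx=0$. On $V^\perp$, use the right inverse to solve $C'^2x+C'D'u+D'u'=0$, and put $Kx=u$. Then $K$ is uniformly bounded. The matrix $\Phi=C'+D'K$ vanishes on $V$ and maps into $V$, so $\Phi^2=0$.

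For $z=(x,Kx)$ we have $M(\theta)z=\tau\Phi x$ and $Gz=\Phi x-Fz/\tau$. Let $\sigma\le1$ and $P(x)=|x|^2+\sigma^{-1}\tau^2|\Phi x|^2$. Then

$$
S_\theta P(z)=\tau^2|\Phi x|^2+\sigma^2|Gz|^2+\sigma|\Phi Fz|^2\le L\sigma P(x).
$$

So $\rho_\sigma(\theta)\le L\sigma$ for $|\tau|\ge\tau_0$, with $L$ and $\tau_0$ independent of $\sigma$. In particular $\kappa=0$.

Now assume (H3.2), and let $\varepsilon>0$. For each $\tau\in[-\tau_0,\tau_0]$, pole placement gives $K$ and $P>0$ with $P((F+\tau G)(x,Kx))\le\varepsilon P(x)$. The same pair gives $\rho_\sigma(\theta)\le2\varepsilon$ whenever $(\sigma\theta,\sigma)$ is close to $(\tau,0)$. By compactness, $\sup_\theta\rho_\sigma(\theta)\le2\varepsilon$ for small $\sigma$. ∎

The following lemma is the algebraic core of the paper. In it, $(F,G)$ is an arbitrary pair of real $d\times(d+k)$ matrices.

**Lemma 10.** *Let $1\le k<d$. There is a polynomial $\Psi(F,G)$, not identically zero on the pairs $([0\ \ B],[C\ \ B])$, with the following property. If $\Psi(F,G)\ne0$ and $t\ge1$, there is a form $Q$ with $I\le Q\le d\,t^{2d}I$ and*

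$$
\min_u\big[Q(Gz)+t^{-2d}Q(Fz)\big]\asymp t^{-2k}Q(x),\qquad z=(x,u). \tag{3.2}
$$

*The constants are independent of $t$ and $x$, and locally uniform on $\{\Psi\ne0\}$.*

*Proof.* Let $\Pi(x,u)=x$ and $g=\gcd(k,d)$. All indices of subspaces below are multiples of $g$, and $F^{-1},G^{-1}$ denote preimages.

**Step 1: construction.** Put $V_0=0$. Given $V_i\subset\mathbb R^d$ with $i<d$, define

$$
\begin{aligned}
U_{i+k}&=G^{-1}V_i,& V_{i+k}&=\Pi U_{i+k},&&\text{if }i\le d-k,\\
U_{i+k-d}&=\ker G\cap F^{-1}V_i,& V_{i+k-d}&=\Pi U_{i+k-d},&&\text{if }i>d-k.
\end{aligned}
$$

The index follows the rotation by $k$ modulo $d$. It visits each of $g,2g,\dots,d$ exactly once and ends at $d$. Finally, put $U_0=\ker G\cap F^{-1}V_{d-k}$ and $U_i=G^{-1}V_{i-k}$ for $d<i\le d+k$. Call $(F,G)$ *regular* if $\dim U_i=\dim V_i=i$ for $0\le i\le d$.

Suppose that $\dim V_i=i$. A space $U$ built from $V_i$ is the kernel of $z\mapsto Gz\bmod V_i$ or of $z\mapsto(Gz,\,Fz\bmod V_i)$. It has the required dimension exactly when that map is onto. The next space $V$ has the required dimension exactly when $\Pi$ is injective on $U$.

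These are maximal rank conditions. Where they hold, the orthogonal projections onto the new spaces are rational functions of the preceding data, without poles. By induction, the regular pairs form a set $\{\Psi\ne0\}$, on which all the subspaces vary continuously.

**Step 2: an example.** Let $e_j$ and $f_j$ be the standard bases of $\mathbb R^d$ and $\mathbb R^k$. Take

$$
Ce_j=e_{j-k}\quad(j>k),\qquad Ce_j=Bf_j=e_{j+d-k}\quad(j\le k),
$$

and $F=[0\ \ B]$, $G=[C\ \ B]$. Define a basis of $\mathbb R^{d+k}$ by
$$z_j=(e_j,-f_j)\ \ (j\le k),\qquad z_j=(e_j,0)\ \ (k<j\le d),\qquad z_{d+j}=(0,f_j)\ \ (j\le k).$$
For $j\le k$ we have $Gz_j=0$ and $Fz_j=-e_{j+d-k}$. For $j>k$ we have $Gz_j=e_{j-k}$. The recursion gives $U_i=\operatorname{span}(z_1,\dots,z_i)$ and $V_i=\operatorname{span}(e_1,\dots,e_i)$. So this pair is regular.

**Step 3: the subspaces are nested.** Let $(F,G)$ be regular. Then $G$ is onto, $\Pi:U_i\to V_i$ is bijective for $i\le d$, and

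$$
U_i=\ker G\cap F^{-1}V_{i+d-k}\quad(0\le i\le k),\qquad U_i=G^{-1}V_{i-k}\quad(k\le i\le d+k). \tag{3.3}
$$

Suppose that $V_i\subset V_{i+g}$ for some $0\le i<d$. Let $i'\in[0,d)$ be congruent to $i+k$ modulo $d$. Then $U_{i'}\subset U_{i'+g}$, by the second formula in (3.3) if $i<d-k$, and by the first if $i\ge d-k$. Hence $V_{i'}\subset V_{i'+g}$. Starting from $V_0\subset V_g$, we see that the $V_i$ increase with $i$. By (3.3), so do the $U_i$.

**Step 4: the form.** Define

$$
Q(x)=\sum_{0\le i<d}t^{2i}\operatorname{dist}(x,V_i)^2,\qquad \widehat Q(z)=\sum_{0\le i<d+k}t^{2i}\operatorname{dist}(z,U_i)^2.
$$

Clearly $I\le Q\le d\,t^{2d}I$ and $\widehat Q(z)\ge Q(\Pi z)$. The inverse of $\Pi|_{U_d}$ maps $V_i$ onto $U_i$ for $i\le d$, and its image lies in $U_i$ for $i\ge d$. Using it to lift $x$, we obtain

$$
\min_u\widehat Q(x,u)\asymp Q(x). \tag{3.4}
$$

The distance from $z$ to the kernel of a surjective linear map is comparable to the norm of the image of $z$, locally uniformly in the map. So (3.3) gives

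$$
\operatorname{dist}(z,U_i)^2\asymp
\begin{cases}
|Gz|^2+\operatorname{dist}(Fz,V_{i+d-k})^2,&0\le i<k,\\
\operatorname{dist}(Gz,V_{i-k})^2,&k\le i<d+k.
\end{cases}
$$

Multiply by $t^{2i}$ and sum. The terms with $i\ge k$ add up to $t^{2k}Q(Gz)$, and this absorbs the terms $t^{2i}|Gz|^2$ with $i<k$. The terms containing $Fz$ add up to $t^{2(k-d)}Q(Fz)$, except for the summands of that expression with index below $d-k$. Those summands are at most $L|z|^2$, and $|z|^2\le\widehat Q(z)$ because $U_0=0$. Hence

$$
\widehat Q(z)\asymp t^{2k}\big[Q(Gz)+t^{-2d}Q(Fz)\big].
$$

Together with (3.4), this proves (3.2). ∎

We can now prove the main result. A property is *generic* if it holds outside a proper real algebraic subset of the stated space of coefficients. The exceptional sets below do not depend on $H$, $\sigma$ or $p$.

**Theorem 11.** *Assume (H2.1), and fix $d,k\ge1$.*

*(i) Let $m=1$. For generic $(A,B,C,D)$, we have $\kappa=(1-2k/d)^+$. If $2k\ge d$ and $k\ge2$, then generically $\rho_*=0$.*

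*(ii) Let $m=1$ and $D=0$. For generic $(A,B,C)$, we have $\kappa=(1-k/d)^+$. If $k\ge d$, then generically $\rho_*=0$.*

*(iii) Let $m\ge2$. For generic coefficients, $\kappa\ge1-k/d$.*

*Moreover, for $m=1$, $d\ge3$ and generic $(A,B,C,D)$, the following alternative holds for every $p>0$.*

- *If $2k<d$, then for every $\sigma>0$ and every $x\ne0$,*
$$
\inf_u\mathbb E|X_N|^p=(N!)^{p(H-1/2)(1-2k/d)}\,e^{O(N)}\qquad\text{as }N\to\infty.
$$
- *If $2k\ge d$, then for every $\varepsilon>0$ and all sufficiently small $\sigma$, a linear feedback with gain depending on the past noise gives*
$$\mathbb E\big(|X_N|^p+|u_N|^p\big)\le L\varepsilon^N|x|^p\qquad\text{for all }x\text{ and }N.$$

*Proof.* **The exponent for $k<d$.** Fix $\sigma$, let $|\theta|$ be large, and put $\tau=\sigma\theta$.

In case (i), assume that $\Psi(F,G)\ne0$, and put $G'=G+F/\tau$. Then $M(\theta)=\tau G'$ and $G=G'-F/\tau$. Uniformly over all forms $Q$,

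$$
S_\theta Q(z)=\tau^2Q(G'z)+\sigma^2Q(G'z-Fz/\tau)\asymp\theta^2\big[Q(G'z)+\theta^{-4}Q(Fz)\big].
$$

The pair $(F,G')$ tends to $(F,G)$, so Lemma 10 applies to it with uniform constants. With $t^d=\theta^2$, it gives a form $Q$ such that

$$
I\le Q\le d\,\theta^4I,\qquad T_\theta Q\asymp|\theta|^{2-4k/d}Q. \tag{3.5}
$$

By the definition of $\rho$ and Lemma 2(a), $\rho(\theta)\asymp|\theta|^{2-4k/d}$. Hence $\kappa=(1-2k/d)^+$.

In case (ii), assume that $\Psi([0\ \ B],[C\ \ B])\ne0$. Substitute $u=\tau v$, and put

$$
z'=(x,v),\qquad F'=[A/\tau\ \ B],\qquad G'=[C+A/\tau\ \ B].
$$

Then $M(\theta)z=\tau G'z'$ and $Cx=G'z'-F'z'$. Therefore

$$
S_\theta Q(z)\asymp\theta^2\big[Q(G'z')+\theta^{-2}Q(F'z')\big].
$$

Lemma 10 with $t^d=|\theta|$ gives $\rho(\theta)\asymp|\theta|^{2-2k/d}$.

In case (iii), assume that $\Psi(G_2,G_1)\ne0$. Take $\theta=(\theta_1,0,\dots,0)$ and $G'=G_1+F/(\sigma\theta_1)$. Then

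$$
S_\theta Q(z)\ge\sigma^2\theta_1^2\big[Q(G'z)+\theta_1^{-2}Q(G_2z)\big].
$$

Lemma 10 with $t^d=|\theta_1|$ gives $\rho(\theta)\ge c|\theta_1|^{2-2k/d}$. For $k\ge d$, statement (iii) is trivial.

**The stabilizable cases.** In case (ii) with $k\ge d$, the matrix $B$ is generically onto. We can then choose $u$ with $M(\theta)z=0$, which gives $\rho_\sigma(\theta)\le\sigma^2\|C\|^2$. So $\kappa=\rho_*=0$.

In case (i) with $2k\ge d$, condition (H3.1) is generic. By Lemma 9 we get $\kappa=0$, which covers in particular $k\ge d$.

It remains to show that (H3.2) is generic for $k\ge2$. By the Hautus test, its failure gives $y\in\mathbb C^d\setminus\{0\}$ and scalars $\zeta,\tau$ with

$$
y^\top(F+\tau G)=\zeta\,y^\top\Pi.
$$

The triple $([y],\zeta,\tau)\in\mathbb P^{d-1}\times\mathbb C^2$ has $d+1$ complex parameters. For each triple, the equation imposes $d+k$ independent affine conditions on $(F,G)$. So the exceptional pairs lie in a complex algebraic set of codimension at least $k-1\ge1$. Its real points form a proper real algebraic set. Lemma 9 now gives $\rho_*=0$.

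**The alternative.** Let $2k<d$. The upper bound is Theorem 5(iii). For the lower bound, apply Proposition 3 with $\theta=N^h$ and the form $Q/(d\theta^4)$ from (3.5). For large $N$ this gives

$$
\mathbb E|X_N|^p\ge c^NN^{ph(1-2k/d)N}\,(dN^{4h})^{-p/2}|x|^p
$$

for every control, as required.

If $2k\ge d\ge3$, then $k\ge2$, so $\rho_*=0$ and Theorem 8 applies. ∎

**Remark 1.** The threshold is caused by long memory. If $(A,B)$ is stabilizable, a constant stabilizing gain gives
$$|X_N|\le Lq^N\exp\Big(L\sigma\sum_{n<N}|\xi_n|\Big)|x|$$
for some $q<1$. For $H\le1/2$ the spectral density is bounded, so (2.2) shows that any given moment decays when $\sigma$ is small. For $H>1/2$ and small $\sigma$, the same bound and the ergodic theorem still give $X_N\to0$ almost surely. The obstruction in Theorem 11 concerns moments, and hence expected costs.

**Remark 2.** Two points are not settled here. For $m\ge2$, we do not know whether Theorem 5(ii) holds at $s=\kappa$. Also, because of the factor $c_H$, Theorem 8 does not decide weak-noise stabilizability when $1\le\rho_*<1/c_H$.

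## 4 Application

Consider a risky security with one-period return $\mu+\sigma\xi_n$, as in the market of [13], where the noise is scalar and $H>1/2$. An investor holds a position of value $x_0\ne0$ and wishes to unwind it. An order $u_n$ is executed with a delay of $\ell\ge1$ periods, and no orders are pending at time zero. The position and the cost are

$$
x_{n+1}=(1+\mu+\sigma\xi_n)x_n+u_{n-\ell},\qquad J(u)=\sum_{n\ge0}e^{-\lambda n}\,\mathbb E(x_n^2+u_n^2). \tag{4.1}
$$

This is a system of the form (1.1) with state $X_n=(x_n,u_{n-\ell},\dots,u_{n-1})$.

We compute $\rho$ exactly. Write the state as $(x,v_1,\dots,v_\ell)$, put $a=1+\mu+\sigma\theta$, and introduce the usual predictors

$$
y_0=x,\qquad y_i=ay_{i-1}+v_i\quad(1\le i\le\ell),\qquad y_{\ell+1}=ay_\ell+u.
$$

When the noise takes the value $\theta+\zeta$, the new predictors are $y_i'=y_{i+1}+\sigma\zeta a^iy_0$ for $0\le i\le\ell$. For $Q=\sum_{i=0}^\ell r^{-i}y_i^2$, the best order makes $y_{\ell+1}=0$, and

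$$
T_\theta Q=r\sum_{i=1}^\ell r^{-i}y_i^2+\sigma^2y_0^2\sum_{i=0}^\ell\Big(\frac{a^2}{r}\Big)^i.
$$

So $T_\theta Q=rQ$ when $r$ is the unique positive root of

$$
r=\sigma^2\sum_{i=0}^\ell\Big(\frac{a^2}{r}\Big)^i. \tag{4.2}
$$

By Lemma 2(a), this root equals $\rho(\theta)$. It is comparable to $|a|^{2\ell/(\ell+1)}$ for large $|a|$, so $\kappa=\ell/(\ell+1)$.

At this root, $Q(X_0)\ge x_0^2$, and the norm of $Q$ grows at most polynomially in $\theta$. Proposition 3 and Theorem 5(iii) therefore give

$$
\inf_u\mathbb E|X_N|^2=(N!)^{(2H-1)\ell/(\ell+1)}\,e^{O(N)}.
$$

Thus the cost (4.1) is infinite for every strategy, every $\lambda$ and every $\sigma>0$, even when the delay is a single period.

Both the delay and the long memory are needed for this conclusion. Without delay, the order $u_n=-(1+\mu+\sigma\mathbb E[\xi_n\mid\mathcal F_n])x_n$ gives $\mathbb Ex_N^2\le\sigma^{2N}x_0^2$. With delay and white noise, (4.2) at $\theta=0$ gives mean-square stabilizability whenever $\sigma^2\sum_{i=0}^\ell(1+\mu)^{2i}<1$; compare [4].
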